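\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Can More Precise Word of Mouth Hurt a High Quality Firm? ... Not in a Stable Equilibrium When Quality Is Costly}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foroughifar and Soberman (2021) find that a high quality monopolist can be hurt by more precise word of mouth and by consumers who recognize its precision. We show that these conclusions depend on the choice of equilibrium. A firm privately knows which of finitely many quality levels it has, each worth more than it costs. It posts a price from a fine grid and may take a public action that changes what consumers hear. Consumers have unit demand, agree on the value of each quality level, and receive private signals of an arbitrary form. If marginal cost rises with quality, however slightly, then exactly one vector of profits is stable against all small mistakes by the firm. It solves a sequence of Neyman--Pearson testing problems, and no ordering of the signals is required. At this outcome, more informative signals and greater skill at recognizing precision weakly raise the profit of every quality level. We identify the exact order on information structures that has this effect in all such markets.
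\end{abstract}

\section{Introduction}

A shopper who is considering an unfamiliar product has two clues to its quality: what other people say about it, and what the firm charges for it. The first clue may come from an expert or from someone who barely knows the category, and the shopper may be unable to tell which. The second is chosen by a firm that knows its own quality and knows what kind of talk its product will generate. Whether the firm wants that talk to be more reliable depends on how shoppers combine the two clues.

Foroughifar and Soberman (2021), henceforth FS, study this question with two quality levels and two levels of precision. They reach three conclusions. As precision rises, a low quality firm's profit falls, while a high quality firm's profit falls and then rises. A high quality firm often prefers naive consumers, who cannot tell precise signals from imprecise ones. And teaching consumers to tell the difference lowers profit when few of them can. These conclusions are derived in a pooling equilibrium, where the price says nothing about quality. The game has many other equilibria, including mixed ones in which the price says a great deal.

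This leaves three questions. (1) Is there a robust prediction for such markets, beyond two quality levels and one family of signals? (2) If so, which changes in consumer information benefit the firm? (3) What happens when the firm can itself influence precision, so that its efforts also reveal something about its quality?

We allow any finite number of quality levels and any distribution of private signals. The firm posts a price from a fine grid. It also selects a public action from a finite menu, such as sponsoring experts or labeling sources. As in FS, consumers have unit demand and agree on the value of each quality level. We assume that every quality level is worth more than it costs, and that marginal cost rises with quality. The rise can be arbitrarily small. Costs can also be equal if, for example, a positive fraction of consumers know the quality.

Our main result is that exactly one vector of profits is \emph{stable}, meaning that it remains approximately an equilibrium outcome whatever small mistakes the firm makes (Theorem \ref{thm:stable}). It is computed one quality level at a time, from the bottom up. Each level charges just under its value and sells to the largest set of consumers that no lower level would like to copy. There is also a direct argument for this prediction. Suppose that, with a small probability, the firm honestly prices just under its value and picks its action at random. Then \emph{every} equilibrium yields exactly these profits, with no restriction on beliefs.

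The difficulty is that the firm does not choose who buys. Consumers decide, and their signals need not be ranked from worse to better. With three quality levels, a lukewarm report from an expert and a glowing report from a novice typically cannot be ranked in this way. The proof rests on the following observation. A lower quality firm copies an offer only when its incentive constraint binds. The probabilities of copying therefore act as Lagrange multipliers, and consumers who protect themselves against imitators end up solving the better firm's constrained problem.

Our second result is that the stable profit of every quality level weakly rises when consumers become better informed (Theorem \ref{thm:order}). We give the exact condition on information for this to hold in every market. It is implied by Blackwell's order, so it covers both greater precision and greater ability to recognize precision. None of the three conclusions of FS carries over to the stable outcome.

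Our third result concerns the firm's own influence. The option to degrade an available information structure, at the same cost, is worthless to every quality level (Corollary \ref{cor:actions}).

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:model} contains the model and the main results. Section \ref{sec:ext} treats equal costs, hidden manipulation and small differences in taste. Section \ref{sec:conc} concludes.

\section{Related Literature}\label{sec:lit}

Lewis and Sappington (1994) and Johnson and Myatt (2006) show that information disperses valuations, so that an uninformed seller's profit can be U-shaped in precision. FS find the same force when an informed seller pools. They also give a partially separating example for a naive market, in which the high quality firm gains from precision. Our results show that this example is representative of stable play. Kartik, Lee and Suen (2021) show that, under ordering conditions, better information moves an audience's expected belief toward the view of someone who disagrees with it. That conclusion concerns average beliefs, whereas profit at a posted price depends on their whole distribution.

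The idea that private consumer information lets prices signal quality goes back to Wolinsky (1983). Bagwell and Riordan (1991) identify higher costs and informed customers as reasons why a good firm is more willing to raise its price. Our sorting assumption uses these forces. The closest pricing games are those of Voorneveld and Weibull (2011), who study the equilibria as a noisy signal becomes more precise, and Adriani and Deidda (2009). The latter apply the D1 refinement when poor quality is not worth trading, and find that the market breaks down at every precision. Chen and Zhang (2020) obtain a unique separating outcome when the seller designs the disclosure as well as the price. In our model the seller may have no control over information at all.

Our solution concept adapts that of Kohlberg and Mertens (1986). Cho and Kreps (1987) and Cho and Sobel (1990) show that refinements of this kind select the least-cost separating outcome of Riley (1979) under single crossing. Recursive programs like ours appear in that work, in Maskin and Tirole (1992), and in Guerrieri, Shimer and Wright (2010), where the terms of trade are set by contract. Selection of the separating outcome is not automatic. It can fail when receivers observe grades (Daley and Green 2014) or when preferences cross twice (Chen, Ishida and Suen 2022). Our contribution is to prove existence and uniqueness of stable profits with arbitrary private signals and arbitrary quality-dependent action costs, and to derive the resulting order on information. We know of no earlier result of this kind.

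Three recent papers ask related questions. Kartik and Zhong (2023) characterize the ex ante payoffs from posted prices across all information structures. Durvasula and Roughgarden (2026) bound the gains from trade in the worst equilibrium. Neither is concerned with comparing each seller type's stable profit across given information structures. Si and Zhou (2026) show that precision can hurt a receiver when the sender's hidden effort generates the signal.

\section{The Base Model}\label{sec:model}

A firm faces a unit mass of consumers, each of whom wants at most one unit. The firm privately knows its type $j\in\{1,\dots,n\}$, which has prior probability $\mu_j>0$. A product of type $j$ is worth $v_j$ to every consumer and has marginal cost $c_j$, where
\[
v_1<\dots<v_n,\qquad 0\le c_1\le\dots\le c_n,\qquad c_j<v_j .
\]
The firm takes a public action $a$ from a finite set $A$ at a fixed cost $k_j(a)\ge0$. There is a default action $0$ with $k_j(0)=0$ for every $j$. No other condition is placed on these costs. When $A=\{0\}$, information is exogenous.

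\subsection{Consumer Information}

After action $a$, each consumer privately draws a signal from a distribution $P_j^a$ on an arbitrary measurable space. The signal includes everything she knows about her source. A \emph{purchase rule} $\varphi$ assigns a probability of buying to each signal. The feasible \emph{sales vectors} are
\[
Z_a=\Big\{\Big(\int\varphi\,dP_1^a,\dots,\int\varphi\,dP_n^a\Big)\ :\ 0\le\varphi\le1,\ \varphi\text{ measurable}\Big\}.
\]
Coordinate $z_j$ is the quantity that type $j$ would sell. The set $Z_a$ is convex and contains $(q,\dots,q)$ for every $q\in[0,1]$. It is compact by weak$^*$ compactness of the purchase rules. An information structure matters only through this set, so we use the same symbol for both.

To represent the ability to recognize precision, let a signal consist of a message and the class of its source. A \emph{sophisticated} consumer sees both, and a \emph{naive} consumer sees only the message. Their sets satisfy $Z^N\subseteq Z^S$. If a fraction $\lambda$ is sophisticated, the market's set is
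\[
Z^\lambda=\lambda Z^S+(1-\lambda)Z^N .
\]

\subsection{The Game}

The firm makes an \emph{offer} $o=(p,a)$, where $p$ belongs to a finite grid of positive prices. Consumers see the offer and their signals and decide whether to buy. If their behavior generates the sales vector $z$, type $j$ earns
\[
\pi_j(p,a,z)=(p-c_j)z_j-k_j(a).
\]
We use two assumptions.

\begin{assumption}[Sorting]\label{as:sort}
For each $j\ge2$, at least one of the following holds:\\
(i) $c_{j-1}<c_j$;\\
(ii) under each action, some set of signals has positive probability for type $j$ and zero probability for all lower types;\\
(iii) under each action, the signal has positive densities $f_1,\dots,f_n$, and $f_j/\sum_{\ell<j}f_\ell$ is not essentially bounded.
\end{assumption}

Under (i), information is unrestricted. Condition (ii) holds if any positive fraction of consumers know the quality. Condition (iii) holds if the signal is the product's value plus normal noise.

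Let $d$ be the smallest of the numbers $v_j-c_j$ and $v_{j+1}-v_j$, and put
\[
\rho=\frac{d}{2v_n},\qquad K=\frac{2}{d\,\rho^n\min_j\mu_j}.
\]

\begin{assumption}[Fine grid]\label{as:grid}
No $v_j$ or $c_j$ lies on the grid. The largest grid price below $v_j$, denoted $r_j$, exists for every $j$, and $\eta=\max_j(v_j-r_j)$ satisfies $K\eta<1/2$.
\end{assumption}

The required fineness does not depend on the information structures, and it does not tighten as the differences in cost vanish. It implies $\eta<d/2$, so
\begin{equation}\label{eq:gaps}
r_j-c_j>d/2\qquad\text{and}\qquad r_{j+1}-v_j>d/2 .
\end{equation}

\subsection{Equilibrium}

Let $x_j(o)$ be the probability that type $j$ makes offer $o=(p,a)$. Consumers update by Bayes' rule and buy optimally at $o$ exactly when their sales vector maximizes their expected surplus,
\begin{equation}\label{eq:surplus}
S_o(z)=\sum_{i=1}^n\mu_i\,x_i(o)\,(v_i-p)\,z_i ,
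\end{equation}
over $Z_a$. We call a maximizer a \emph{best response}.

A \emph{perturbation} $\varepsilon$ specifies a probability $\varepsilon_j(o)\ge0$ with which type $j$ makes offer $o$ regardless of profit. Its \emph{size} is $\max_j\sum_o\varepsilon_j(o)$, which we require to be at most $1/2$. We say that type $j$ \emph{posts} $o$ if $x_j(o)>0$, and \emph{chooses} $o$ if $x_j(o)>\varepsilon_j(o)$.

\begin{definition}
An equilibrium for $\varepsilon$ consists of probability distributions $x_j\ge\varepsilon_j$ and a best response $z(o)$ at each offer, such that every offer chosen by type $j$ attains
$u_j=\max_o\pi_j(o,z(o))$. Its profit vector is $u=(u_1,\dots,u_n)$.
\end{definition}

This is Bayesian Nash equilibrium, and $u_j$ is the profit of a firm that optimizes. The unperturbed game has $\varepsilon=0$. A perturbation is \emph{complete} if all its entries are positive. In that case every offer is observed, and Bayes' rule determines all beliefs.

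\begin{definition}
A vector $u$ is stable if, for every $\delta>0$, every complete perturbation of sufficiently small size has an equilibrium whose profit vector is within $\delta$ of $u$.
\end{definition}

This is the robustness test of Kohlberg and Mertens (1986), applied to profits and with mistakes made by the firm.

A perturbation is \emph{honest} if $\varepsilon_j(p,a)>0$ exactly when $p=r_j$. With exogenous information, this says only that the firm sometimes charges the highest price that its product deserves.

\subsection{Results}

All proofs are in Appendix A.

\subsubsection{The Stable Outcome}

Given nonnegative profits $u_1,\dots,u_{j-1}$ for the lower types, define
\begin{equation}\label{eq:program}
B_j^a(u)=\max\big\{\pi_j(r_j,a,z)\ :\ z\in Z_a,\ \ \pi_\ell(r_j,a,z)\le u_\ell\text{ for all }\ell<j\big\},
\end{equation}
and let $B_j(u)=\max_aB_j^a(u)$. The vector $z=0$ is feasible, and $B_j^a$ is nondecreasing in $u$. Program \eqref{eq:program} is a testing problem in the sense of Neyman and Pearson (1933). It maximizes the probability of accepting type $j$, subject to a cap on the probability of accepting each lower type. Define $u^*$ recursively by
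\begin{equation}\label{eq:recursion}
u_j^*=B_j(u^*),\qquad j=1,\dots,n .
\end{equation}
In particular, $u_1^*=r_1-c_1$. The prior does not enter \eqref{eq:recursion}.

Three lemmas connect this recursion to the game. The first says that a type which must deter imitation does best at the highest price it deserves.

\begin{lemma}\label{lem:sort}
Let Assumptions \ref{as:sort} and \ref{as:grid} hold, and let $p<r_j$ be a grid price. Suppose that $z\in Z_a$ satisfies $z_j>0$, $\pi_j(p,a,z)\ge0$, and $\pi_\ell(p,a,z)\le u_\ell$ for all $\ell<j$, where $u_\ell\ge0$. Then $\pi_j(p,a,z)<B_j^a(u)$.
\end{lemma}

The second says that consumers who see that price solve the firm's program.

\begin{lemma}\label{lem:dual}
Let Assumption \ref{as:grid} hold, let $u_\ell\ge0$ for $\ell<j$, and let $z$ be a best response at $o=(r_j,a)$. Suppose that type $j$ posts $o$, that each lower type $\ell$ which posts $o$ earns exactly $u_\ell$ there, and that each higher type which posts $o$ sells nothing there. Then $\pi_j(o,z)\ge B_j^a(u)$.
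\end{lemma}

To see why, ignore the higher types and rescale \eqref{eq:surplus}. Consumers maximize
\[
z_j-\sum_{\ell<j}y_\ell z_\ell,\qquad\text{where}\qquad
y_\ell=\frac{\mu_\ell\,x_\ell(o)\,(r_j-v_\ell)}{\mu_j\,x_j(o)\,(v_j-r_j)}\ge0 .
\]
This is a Lagrangian for \eqref{eq:program}. Complementary slackness is the statement that a lower type imitates only when it is indifferent.

The third lemma says that imitation must be rare, because consumers have little surplus with which to absorb the losses it causes.

\begin{lemma}\label{lem:rare}
Under Assumption \ref{as:grid}, $u_j^*\ge v_n\rho^j>0$ for all $j$. Suppose further that consumers best respond, that no type $i$ posts a price below $r_i$, and that type $j$ earns at least $u_j^*$ at every offer it posts with a price above $v_j$. Then type $j$ charges more than $v_j$ with probability at most $K\eta$.
\end{lemma}

\begin{theorem}\label{thm:stable}
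Let Assumptions \ref{as:sort} and \ref{as:grid} hold.\\
(a) The vector $u^*$ is stable, and no other vector is stable.\\
(b) In every equilibrium of every honest perturbation, the profit vector is $u^*$, and each type $j$ never charges less than $r_j$ and charges $r_j$ with probability at least $1-K\eta$.\\
(c) The unperturbed game has an equilibrium with the properties in (b) that is a limit of equilibria of complete perturbations.
\end{theorem}

On a very fine grid the price nearly reveals quality, yet word of mouth still matters. Consumers gain almost nothing from an honest offer, so a small chance of imitation is enough to make them act on their signals. This is consistent with the result of FS that no separating equilibrium exists when all consumers accept a revealing price. In the equilibria of parts (b) and (c), consumer surplus is at most $\eta$. Up to that amount, expected profit in part (c) is also total surplus.

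\subsubsection{Which Changes in Information Raise Profit?}

\begin{definition}
An information structure $Z$ is at least as convincing as $Z'$ if, for every type $j$ and every $z'\in Z'$, some $z\in Z$ satisfies $z_j\ge z_j'$ and $z_\ell\le z'_\ell$ for all $\ell<j$.
\end{definition}

If $Z'$ is obtained by garbling the signal of $Z$, then $Z'\subseteq Z$, so the condition holds. For $n=2$, it is Blackwell's (1953) order. For signals with monotone likelihood ratios, a single cutoff rule minimizes the sales of all lower types given $z_j$. The condition then reduces to Blackwell's order on each pair of types, which is Lehmann's (1988) order (see Jewitt 2007).

\begin{theorem}\label{thm:order}
(a) If the information structure of each action is replaced by one that is at least as convincing, then $u_j^*$ weakly increases for every $j$. Hence, if Assumptions \ref{as:sort} and \ref{as:grid} hold before and after the change, no type's stable profit falls.\\
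(b) If $Z$ is not at least as convincing as $Z'$, there is a market with strictly increasing costs, a fine grid and at most two actions in which replacing $Z'$ by $Z$ at the default action strictly lowers some type's stable profit. For $n=2$, one action suffices.
\end{theorem}

In a pooling equilibrium, the price must attract a skeptical marginal consumer, and better information can make her more skeptical. In the stable outcome, the price is already as high as quality justifies. Profit is limited by the sales that must be given up to deter imitation, and better information makes deterrence cheaper. The gains also pass upward. When a middle type earns more, it is less tempted to imitate, which relaxes a constraint on every type above it.

\subsubsection{Sophisticated and Naive Markets}

\begin{corollary}\label{cor:lambda}
Suppose that information is exogenous, costs are strictly increasing and the grid is fine. Then every type's stable profit is nondecreasing and concave in the fraction $\lambda$ of sophisticated consumers.
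\end{corollary}

Thus the return to educating consumers is highest when few of them are sophisticated. This is the range in which FS find that it is negative.

For an illustration, take their signals. There are two types, with $v_1=v\in(0,1)$ and $v_2=1$. Half of the sources report the true quality with probability $h\ge1/2$, and the others report at random. A naive consumer therefore faces precision $\bar w=(1+2h)/4$. For two types, write
\[
\beta(\alpha)=\max\{z_2:z\in Z,\ z_1\le\alpha\},\qquad \alpha\ge0 .
\]
If $c_1=0<c_2$, then $u^*=\big(r_1,\,(r_2-c_2)\beta(r_1/r_2)\big)$. This tends to $(v,\beta(v))$ as $\eta$ and $c_2$ vanish. Admitting signals in decreasing order of their likelihood ratios gives, for $h<1$,
\[
\beta(v)=\begin{cases} g(\bar w) & \text{if }\lambda=0,\\[2pt] \min\{g(h),\ v+h-\tfrac12\} & \text{if }\lambda=1,\end{cases}
\qquad
g(w)=\min\Big\{\frac{vw}{1-w},\ 1-\frac{(1-v)(1-w)}{w}\Big\}.
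\]
Both expressions are strictly increasing in $h$. Table \ref{tab:compare} compares them with the pooling profits of FS. Stable profit is often lower than pooling profit, so stability does not simply select the firm's favorite equilibrium.

\begin{table}[ht]
\centering
\caption{Profit of the high quality firm ($v=0.1$, equal priors, $\eta$ and $c_2$ vanishing)}
\label{tab:compare}
\begin{tabular}{llcccc}
\toprule
Outcome & Consumers & $h=0.5$ & $h=0.6$ & $h=0.8$ & $h=0.95$\\
\midrule
Pooling (FS) & Naive & 0.550 & 0.505 & 0.445 & 0.546\\
 & Sophisticated & 0.550 & 0.460 & 0.495 & 0.536\\
\midrule
Stable & Naive & 0.100 & 0.122 & 0.186 & 0.264\\
 & Sophisticated & 0.100 & 0.150 & 0.400 & 0.550\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Should the Firm Influence Information?}

Theorem \ref{thm:stable} already accounts for what the firm's action reveals. Type $j$ should take an action that maximizes $B_j^a(u^*)$.

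\begin{corollary}\label{cor:actions}
Suppose that costs are strictly increasing and the grid is fine. Adding an action weakly raises every type's stable profit. Profits are unchanged if some existing action has the same fixed costs and an information structure that is at least as convincing.
\end{corollary}

In particular, the firm gains nothing from the power to publicly add noise, hide the identity of sources or coarsen reviews. It may still value an action for its cost, as with dissipative advertising (Milgrom and Roberts 1986). Program \eqref{eq:program} includes that motive.

\section{Extensions}\label{sec:ext}

Assumption \ref{as:grid} is maintained throughout this section.

\subsection{Equal Costs}

FS set both marginal costs to zero, and for $h<1$ their signals violate Assumption \ref{as:sort}. Much of the analysis nevertheless applies. Let $n=2$, $c_1=c_2=0$ and $A=\{0\}$. Let $\alpha_0$ be the length of the longest interval $[0,\alpha_0]$ on which $\beta(\alpha)$ is proportional to $\alpha$, with $\alpha_0=0$ if there is none. This is the probability that the low type generates a signal with the highest likelihood ratio.

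\begin{prop}\label{prop:equal}
In this market:\\
(a) If $0<p<r_2$, $z\in Z$ and $z_1>\alpha_0$, the pooling profit vector $(pz_1,pz_2)$ is not stable.\\
(b) If $r_1\ge\alpha_0r_2$, all conclusions of Theorem \ref{thm:stable} hold.
\end{prop}

For the signals of FS with $\lambda>0$ and $h>1/2$, we have $\alpha_0=\lambda(1-h)/2$. Their pooling prices are below $1$ and always attract more than the most optimistic consumers. By part (a), none of the resulting profit vectors is stable on a sufficiently fine grid, even with exactly equal costs. By part (b), $u^*$ is the unique stable vector on such a grid whenever $v>\lambda(1-h)/2$.

Some condition is needed for uniqueness. Suppose that signals are uninformative and costs are zero. Take grid prices $p^-,p^+\in(v_1,v_2)$ strictly below and above the prior mean, and any $t\in(r_1,p^-)$. Given a small perturbation, add enough probability of one type at each price $p\in(t,v_2)$ to make the expected value there equal to $p$. Divide the remaining probability between $p^-$ and $p^+$ so that this equality is preserved. Let consumers accept each such price with probability $t/p$, and best respond elsewhere. No price yields more than $t$, so $(t,t)$ is stable for every such $t$.

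\subsection{Hidden Manipulation by the Lowest Type}

Suppose that type 1 can also secretly select a manipulation $b$ from a finite set, such as planting reviews or spreading noise. This costs $k_1(a,b)\ge0$ in total and produces the signal distribution $P^a_{1b}$. The choice $b=0$ means no manipulation. Sales vectors now have one coordinate for each pair $(1,b)$, and program \eqref{eq:program} has one constraint, with bound $u_1$, for each such pair. Type 1's strategies and mistakes range over pairs $(o,b)$, and honest perturbations use $b=0$.

\begin{prop}\label{prop:hidden}
If costs are strictly increasing, Theorem \ref{thm:stable} holds in this game. The lowest type earns $r_1-c_1$ whatever manipulations are available. Adding a manipulation weakly lowers the stable profit of every other type. Raising the fraction of sophisticated consumers weakly raises it.
\end{prop}

\subsection{Small Differences in Taste}

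Suppose that each consumer's valuation of each type $j$ is within $\kappa$ of $v_j$. Tastes are independent of the firm's type and of the signals.

\begin{prop}\label{prop:taste}
Let Assumption \ref{as:sort} hold, and fix the grid and an honest perturbation. For every $\delta>0$, all equilibrium profit vectors are within $\delta$ of $u^*$ once $\kappa$ is small enough.
\end{prop}

\section{Conclusions and Implications}\label{sec:conc}

Whether precise word of mouth helps a good firm depends on what consumers infer from its price. When consumers share valuations, every quality level is worth trading, prices are finely divided and better products cost more to make, only one vector of profits survives all small mistakes by the firm. At that outcome, no quality level is hurt by better consumer information.

For a manager, the relevant feature of word of mouth is then how well it distinguishes the product from worse ones. Expert labels and consumer education help by reducing the sales that must be sacrificed to keep a high price credible. For a platform or regulator, the results suggest concentrating on hidden manipulation. The power to degrade information openly has no value to the firm, whereas hidden manipulation by the worst firm can reduce the profit of better ones.

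The analysis has limits. We do not cover large differences in taste, hidden manipulation by types above the lowest, or products that are not worth their cost. Our results also do not deny that pooling is an equilibrium. They show that, under our assumptions, a loss from better information requires a prediction that fails for some pattern of small mistakes.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adriani, F. and L. Deidda (2009). Price signaling and the strategic benefits of price rigidities. \emph{Games and Economic Behavior} 67, 335--350.

Bagwell, K. and M. Riordan (1991). High and declining prices signal product quality. \emph{American Economic Review} 81, 224--239.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

Chen, C.-H., J. Ishida and W. Suen (2022). Signaling under double-crossing preferences. \emph{Econometrica} 90, 1225--1260.

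Chen, Y. and J. Zhang (2020). Signalling by Bayesian persuasion and pricing strategy. \emph{Economic Journal} 130, 976--1007.

Cho, I.-K. and D. Kreps (1987). Signaling games and stable equilibria. \emph{Quarterly Journal of Economics} 102, 179--221.

Cho, I.-K. and J. Sobel (1990). Strategic stability and uniqueness in signaling games. \emph{Journal of Economic Theory} 50, 381--413.

Daley, B. and B. Green (2014). Market signaling with grades. \emph{Journal of Economic Theory} 151, 114--145.

Durvasula, N. and T. Roughgarden (2026). The price of anarchy in markets for lemons. arXiv:2611.14858.

Foroughifar, M. and D. Soberman (2021). Is more precise word of mouth better for a high quality firm? ... Not always. arXiv:2105.01040.

Guerrieri, V., R. Shimer and R. Wright (2010). Adverse selection in competitive search equilibrium. \emph{Econometrica} 78, 1823--1862.

Jewitt, I. (2007). Information order in decision and agency problems. Working paper, Nuffield College.

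Johnson, J. and D. Myatt (2006). On the simple economics of advertising, marketing, and product design. \emph{American Economic Review} 96, 756--784.

Kartik, N., F. X. Lee and W. Suen (2021). Information validates the prior: A theorem on Bayesian updating and applications. \emph{American Economic Review: Insights} 3, 165--182.

Kartik, N. and W. Zhong (2023). Lemonade from lemons: Information design and adverse selection. arXiv:2305.02994.

Kohlberg, E. and J.-F. Mertens (1986). On the strategic stability of equilibria. \emph{Econometrica} 54, 1003--1037.

Lehmann, E. (1988). Comparing location experiments. \emph{Annals of Statistics} 16, 521--533.

Lewis, T. and D. Sappington (1994). Supplying information to facilitate price discrimination. \emph{International Economic Review} 35, 309--327.

Maskin, E. and J. Tirole (1992). The principal-agent relationship with an informed principal, II: Common values. \emph{Econometrica} 60, 1--42.

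Milgrom, P. and J. Roberts (1986). Price and advertising signals of product quality. \emph{Journal of Political Economy} 94, 796--821.

Neyman, J. and E. Pearson (1933). On the problem of the most efficient tests of statistical hypotheses. \emph{Philosophical Transactions of the Royal Society A} 231, 289--337.

Riley, J. (1979). Informational equilibrium. \emph{Econometrica} 47, 331--359.

Si, S. and Y. Zhou (2026). Pitfall of precision in noisy signaling. arXiv:2605.13039.

Voorneveld, M. and J. Weibull (2011). A scent of lemon: Seller meets buyer with a noisy quality observation. \emph{Games} 2, 163--186.

Wolinsky, A. (1983). Prices as signals of product quality. \emph{Review of Economic Studies} 50, 647--658.
\par\endgroup

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix A}

We repeatedly use two facts. The grid has no price in $(r_j,v_j]$. And by \eqref{eq:gaps}, $r_j>v_\ell>c_\ell$ for every $\ell<j$.

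\subsection*{Proof of Lemma \ref{lem:sort}}

Since $\pi_j(p,a,z)\ge0$, $z_j>0$ and $p\ne c_j$, we have $p>c_j$. Put $\theta=(p-c_j)/(r_j-c_j)\in(0,1)$. Then $\pi_j(r_j,a,\theta z)=\pi_j(p,a,z)$, and for $\ell<j$,
\begin{equation}\label{eq:scale}
(p-c_\ell)-\theta(r_j-c_\ell)=(1-\theta)(c_j-c_\ell)\ge0 .
\end{equation}
So $\theta z$ is feasible in \eqref{eq:program}. It remains to find a feasible vector whose $j$th coordinate exceeds $\theta z_j$. Let $\varphi$ be a purchase rule that generates $z$.

If $j=1$ or condition (i) holds, every inequality in \eqref{eq:scale} is strict. Then $\theta'z$ is feasible for some $\theta'\in(\theta,1)$.

If condition (ii) holds with the set $E$, use the rule that equals $1$ on $E$ and $\theta\varphi$ elsewhere. Each lower type sells $\theta z_\ell$, and type $j$ sells at least $\theta z_j+(1-\theta)P_j^a(E)$.

If condition (iii) holds, then $z_j>0$ implies $z_\ell>0$ for all $\ell$. By unboundedness, there is a set $E$ with $P_j^a(E)>0$ and $P_\ell^a(E)\le\theta z_\ell P_j^a(E)$ for all $\ell<j$. Because $\theta<1$, the function
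\[
(1-t)\theta\varphi+t\,\mathbf 1_E/P_j^a(E)
\]
is a purchase rule for small $t>0$. Under it, each lower type sells at most $\theta z_\ell$, and type $j$ sells $(1-t)\theta z_j+t>\theta z_j$. \qed

\subsection*{Proof of Lemma \ref{lem:dual}}

Let $z'$ attain $B_j^a(u)$. Since $z$ is a best response,
\[
\sum_i\mu_i\,x_i(o)\,(v_i-r_j)\,(z_i-z_i')\ge0 .
\]
If $\ell<j$ posts $o$, then $\pi_\ell(o,z)=u_\ell\ge\pi_\ell(o,z')$, so $z_\ell\ge z'_\ell$. As $v_\ell<r_j$, its term is nonpositive. If $i>j$ posts $o$, then $z_i=0$ and $v_i>r_j$, so its term is also nonpositive. The term of type $j$ is therefore nonnegative. Its coefficient is positive, so $z_j\ge z'_j$. \qed

\subsection*{Proof of Lemma \ref{lem:rare}}

We prove the bound on $u_j^*$ by induction. Take action $0$ and the constant purchase rule $\rho^{j-1}$. At price $r_j$, a type $\ell<j$ earns at most $v_n\rho^{j-1}\le v_n\rho^\ell\le u^*_\ell$, so this rule is feasible. By \eqref{eq:gaps}, type $j$ earns at least $(d/2)\rho^{j-1}=v_n\rho^j$.

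Now let type $j$ post an offer $o=(p,a)$ with $p>v_j$. It earns a positive profit, so $z_j(o)>0$. Consumers can refuse to buy, so $S_o(z(o))\ge0$. Hence some type $i$ with $v_i>p$ also posts $o$. That type posts no price below $r_i$, so $p=r_i$, and $i>j$. It follows that $p-v_j>d/2$ and $p<v_n$. Also $z_j(o)\ge u_j^*/v_n\ge\rho^n$.

Sum the inequalities $S_o(z(o))\ge0$ over all offers. Each type $i$ contributes a positive amount only at price $r_i$, and these contributions total at most $\eta$. If type $j$ charges more than $v_j$ with probability $q$, we obtain
\[
0\le\eta-\mu_j\,q\,(d/2)\,\rho^n .
\]
Thus $q\le K\eta$. \qed

\subsection*{Proof of Theorem \ref{thm:stable}}

\paragraph{Step 1: honest perturbations.}
Fix an equilibrium of an honest perturbation, with profit vector $u$. The offer $(r_j,0)$ guarantees $u_j\ge0$. We show by downward induction on $j$ that
\begin{equation}\label{eq:down}
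u_j\ge B_j(u),\quad\text{and type $j$ sells nothing at any offer it posts with }p<r_j .
\end{equation}
Suppose that \eqref{eq:down} holds for all types above $j$, and consider $o=(r_j,a)$ for any $a$. Type $j$ posts $o$ because the perturbation is honest. A lower type $\ell$ that posts $o$ chooses it, and so earns $u_\ell$. A higher type that posts $o$ sells nothing there. Lemma \ref{lem:dual} gives $u_j\ge B_j^a(u)$, which proves the first claim.

If type $j$ posts an offer with $p<r_j$, it chooses that offer and earns $u_j\ge0$. No lower type $\ell$ earns more than $u_\ell$ there. If type $j$'s sales were positive, Lemma \ref{lem:sort} would give $u_j<B_j(u)$. This proves \eqref{eq:down}.

Since $B_j$ is nondecreasing, upward induction now gives $u_j\ge u_j^*>0$ for all $j$. An offer with no sales yields at most zero, so no type $j$ posts a price below $r_j$. By Lemma \ref{lem:rare}, type $j$ charges $r_j$ with probability at least $1-K\eta>1/2$. The perturbation has size at most $1/2$, so type $j$ chooses some offer $(r_j,a)$. The sales vector at that offer is feasible in \eqref{eq:program}, so $u_j\le B_j(u)$. Thus $u$ satisfies \eqref{eq:recursion}, and $u=u^*$. This proves (b).

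\paragraph{Step 2: no other vector is stable.}
Suppose that $\varepsilon^t\to\varepsilon$ and that $(x^t,z^t)$ is an equilibrium for $\varepsilon^t$. By compactness, a subsequence converges to some $(x,z)$. Surplus and profits are continuous, and $x_j(o)>\varepsilon_j(o)$ implies $x^t_j(o)>\varepsilon^t_j(o)$ for large $t$. So $(x,z)$ is an equilibrium for $\varepsilon$, and the profit vectors converge along the subsequence.

Let $u$ be stable and let $\delta>0$. Choose an honest perturbation whose size is strictly below both $1/2$ and the threshold that stability provides for $\delta$. Approximate it by complete perturbations, and take equilibria with profits within $\delta$ of $u$. Passing to a limit shows that
\begin{equation}\label{eq:approx}
\text{some equilibrium of an honest perturbation has profits within $\delta$ of $u$.}
\end{equation}
By Step 1, these profits are $u^*$. Since $\delta$ is arbitrary, $u=u^*$.

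\paragraph{Step 3: a restricted game.}
Let $\varepsilon^t$ be any sequence of complete perturbations whose sizes tend to zero. To prove that $u^*$ is stable, it suffices to find equilibria along a subsequence whose profits converge to $u^*$. Define
\[
O_j=\{(r_j,a):B_j^a(u^*)=u_j^*\},\qquad H_j=\{(p,a):p>v_j\}.
\]
Restrict type $j$ to distributions $x_j\ge\varepsilon_j^t$ that equal $\varepsilon_j^t$ outside $O_j\cup H_j$ and satisfy $x_j(O_j)\ge1/2$. This set is nonempty, convex and compact. Let each type maximize its expected profit over its set, and let $z(o)$ maximize $S_o$ at each offer. Each objective is continuous and is linear in its own variable. Kakutani's theorem gives an equilibrium $(x^t,z^t)$ of this restricted game.

Pass to a subsequence converging to $(x,z)$, and set
\[
u_j=\max_{o\in O_j\cup H_j}\pi_j(o,z(o)).
\]
In the limit, consumers best respond, $x_j$ is supported on $O_j\cup H_j$, and $x_j(O_j)\ge1/2$. Moreover, every offer in $H_j$ that type $j$ posts in the limit yields $u_j$. Indeed, for large $t$, probability can be moved from that offer to any other offer in $O_j\cup H_j$ without violating the restrictions.

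\paragraph{Step 4: the limit profits are $u^*$.}
We first show $u\ge u^*$ by upward induction. In the limit, type $j$ posts some $o=(r_j,a)\in O_j$, and no higher type posts $o$. A lower type $\ell$ that posts $o$ earns $u_\ell$, because $o\in H_\ell$. Lemma \ref{lem:dual} and the induction hypothesis give
\[
u_j\ge\pi_j(o,z(o))\ge B_j^a(u)\ge B_j^a(u^*)=u_j^* .
\]
Lemma \ref{lem:rare} now applies to $(x,z)$ and gives $x_j(O_j)\ge1-K\eta>1/2$. The restriction $x_j^t(O_j)\ge1/2$ is therefore slack for large $t$. For such $t$, every offer chosen by type $j$ is optimal within $O_j\cup H_j$.

Hence an offer $o\in O_j$ posted by type $j$ in the limit yields $u_j$. Since $o\in H_\ell$ for all $\ell<j$, the vector $z(o)$ is feasible in \eqref{eq:program}. Thus $u_j\le B_j(u)$, and upward induction gives $u=u^*$.

\paragraph{Step 5: the restrictions can be removed.}
We show by upward induction that, under $z$, every offer outside $O_j\cup H_j$ gives type $j$ strictly less than $u_j^*$. By Step 4 and the induction hypothesis, no type $\ell<j$ earns more than $u^*_\ell$ at any offer. An excluded offer $(r_j,a)$ therefore yields at most $B_j^a(u^*)$, which is less than $u_j^*$ by the definition of $O_j$. Any other excluded offer has $p<r_j$. If it yields a nonpositive profit, that profit is below $u_j^*$. Otherwise type $j$'s sales are positive, and Lemma \ref{lem:sort} shows that the profit is below $B_j^a(u^*)\le u_j^*$.

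There are finitely many offers, so for large $t$ every excluded offer is strictly worse under $z^t$ than the best offer in $O_j\cup H_j$. Then $(x^t,z^t)$ is an equilibrium for $\varepsilon^t$ without the restrictions, and its profits converge to $u^*$. This completes (a). By Step 2, the limit $(x,z)$ is an equilibrium of the unperturbed game. By Steps 3 and 4, it has the properties claimed in (c). \qed

\subsection*{Proof of Theorem \ref{thm:order}}

(a) Let $u'$ and $u$ solve \eqref{eq:recursion} before and after the change. Suppose that $u_\ell\ge u'_\ell$ for all $\ell<j$, and let $(a,z')$ attain $u_j'$. The new structure for action $a$ contains a vector $z$ with $z_j\ge z'_j$ and $z_\ell\le z'_\ell$ for $\ell<j$. This vector is feasible in type $j$'s new program, so $u_j\ge u'_j$. Induction and Theorem \ref{thm:stable} finish the proof.

(b) There are a type $j$ and a vector $z'\in Z'$ such that
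\begin{equation}\label{eq:fail}
\max\{z_j:z\in Z,\ z_\ell\le z'_\ell\text{ for all }\ell<j\}<z'_j .
\end{equation}
Since $(1,\dots,1)\in Z$, we have $j\ge2$. By compactness of $Z$, the vectors $z'\in Z'$ that violate \eqref{eq:fail} form a closed set. We may therefore move $z'$ slightly toward $(1/2,\dots,1/2)\in Z'$ and assume that $z'\in(0,1)^n$.

Fix $0<\tau<\min_i(1-z'_i)$ and set $c_i=1-\tau^i$ for all $i$. Define
\[
r_\ell=1-(1-z'_\ell)\tau^\ell\quad(\ell<j),\qquad r_i=1+i-j\quad(i\ge j).
\]
Then $c_\ell<r_\ell<c_{\ell+1}$ for $\ell<j$, and all costs are below $r_j=1$. So costs and prices are strictly increasing, $c_i<r_i$ for all $i$, and no cost equals a price. Take the grid $\{r_1,\dots,r_n\}$, any positive prior, and $v_i=r_i+\eta$ with $\eta$ small enough for Assumption \ref{as:grid}.

Add an action that reveals quality perfectly, at a fixed cost of $0$ for types below $j$ and $1$ for the others. This action ensures that, for $\ell<j$ and under either default structure,
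\[
u^*_\ell=r_\ell-c_\ell=z'_\ell(r_j-c_\ell).
\]
Type $j$ would lose money by taking it. At the default action, type $j$'s constraints are exactly $z_\ell\le z'_\ell$ for $\ell<j$. Its stable profit is therefore at least $\tau^jz'_j$ under $Z'$, and by \eqref{eq:fail} it is strictly less than that under $Z$. If $j=2$, the extra action is unnecessary, since $u_1^*=r_1-c_1$ in any case. \qed

\subsection*{Proof of Corollary \ref{cor:lambda}}

Because $Z^N\subseteq Z^S$ and both sets are convex, $Z^\lambda$ grows with $\lambda$. Theorem \ref{thm:order} gives monotonicity.

For concavity, let $\lambda=t\lambda'+(1-t)\lambda''$ with $t\in[0,1]$, and suppose that $u^*_\ell$ is concave for all $\ell<j$. Let $z'$ and $z''$ solve type $j$'s programs at $\lambda'$ and $\lambda''$. Then $z=tz'+(1-t)z''$ lies in $Z^\lambda$. It gives each lower type at most $tu^*_\ell(\lambda')+(1-t)u^*_\ell(\lambda'')\le u^*_\ell(\lambda)$. So $z$ is feasible at $\lambda$, and $u_j^*(\lambda)\ge tu_j^*(\lambda')+(1-t)u_j^*(\lambda'')$. \qed

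\subsection*{Proof of Corollary \ref{cor:actions}}

Adding an action $a'$ weakly raises every function $B_j$, and so raises $u^*$ by induction. Suppose that an existing action $a$ has the same fixed costs and is at least as convincing. The argument for Theorem \ref{thm:order}(a) gives $B_j^{a'}\le B_j^a$. The functions $B_j$ are then unchanged. \qed

\subsection*{Proof of Proposition \ref{prop:equal}}

Here $B_2(u)=r_2\beta(u_1/r_2)$. The function $\beta$ is concave with $\beta(0)\ge0$, so $\beta(\theta\alpha)\ge\theta\beta(\alpha)$ for $\theta\in(0,1)$. Equality would make $\beta$ proportional to its argument on $[0,\alpha]$. Hence
\begin{equation}\label{eq:strict}
\beta(\theta\alpha)>\theta\beta(\alpha)\qquad\text{for }\alpha>\alpha_0,\ \theta\in(0,1).
\end{equation}

(a) Neither Lemma \ref{lem:dual} nor \eqref{eq:approx} uses Assumption \ref{as:sort}. By the lemma, every equilibrium of an honest perturbation has $u_2\ge r_2\beta(u_1/r_2)$. By \eqref{eq:approx} and continuity of $\beta$ on $(0,\infty)$, so does every stable vector with $u_1>0$. But \eqref{eq:strict} gives $r_2\beta(pz_1/r_2)>p\beta(z_1)\ge pz_2$.

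(b) The proof of Theorem \ref{thm:stable} uses Assumption \ref{as:sort} only through Lemma \ref{lem:sort} for $j=2$, in Steps 1 and 5. In both places $u_1\ge r_1$. In Step 1, this is because type 1 posts $r_1$ and consumers accept a price below every possible value. In Step 5, it is because $u=u^*$. So let $p<r_2$ and $pz_1\le u_1$, with $u_1\ge r_1$. Then $u_1/p>\alpha_0$, and \eqref{eq:strict} gives
\[
pz_2\le p\beta(u_1/p)<r_2\beta(u_1/r_2)=B_2(u).
\]
This is the conclusion of Lemma \ref{lem:sort}. \qed

\subsection*{Proof of Proposition \ref{prop:hidden}}

For $j\ge2$, the proofs of Lemmas \ref{lem:sort} and \ref{lem:dual} apply with each pair $(1,b)$ treated as a lower type with value $v_1$, marginal cost $c_1$ and profit bound $u_1$. The proof of Lemma \ref{lem:rare} applies after summing type 1's terms over $b$.

For $j=1$, two facts replace Lemmas \ref{lem:sort} and \ref{lem:dual}. A price below $r_1$ yields less than $r_1-c_1$. And at price $r_1$, every pair $(1,b)$ that is present has a positive coefficient in \eqref{eq:surplus}, no coefficient is negative, and so that pair sells to all consumers. Let $O_1$ consist of the pairs $(o,b)$ with price $r_1$ and zero fixed cost, and let $H_1$ consist of those with a price above $v_1$. With these substitutions, Steps 1--5 are unchanged.

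An additional manipulation adds a constraint to each program with $j\ge2$. A larger $\lambda$ enlarges the set of sales vectors, since a sophisticated consumer can use any naive purchase rule. Both comparisons follow by induction on $j$. \qed

\subsection*{Proof of Proposition \ref{prop:taste}}

Consider a consumer's gain from replacing one sales vector by another at offer $o$. It differs from the change in $S_o$ by at most $\kappa\sum_i\mu_ix_i(o)\le\kappa$. Her optimal rule therefore maximizes $S_o$ up to $\kappa$. So does the average rule across tastes, whose sales vector lies in $Z_a$.

As in Step 2, every sequence of equilibria with $\kappa\to0$ has a subsequence converging to an equilibrium of the base model with the same honest perturbation. By Theorem \ref{thm:stable}(b), the profits along that subsequence converge to $u^*$. Hence no such sequence can stay more than $\delta$ away from $u^*$. \qed

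\end{document}
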